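# VISCOSITY APPROXIMATION FOR SYSTEMS OF VARIATIONAL INEQUALITIES TAKEN IN AN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of two generalized variational inequalities is the period-two case of an infinite chain, in which finitely many inequalities follow one another in a prescribed order. They need not have a common solution. We characterize, by two conditions on frequencies of words, the orders and weights for which viscosity iterates are always eventually within any given distance of some solution of the chain. The conditions are sufficient for strongly nonexpansive mappings on sunny nonexpansive retracts of uniformly convex and uniformly smooth Banach spaces, provided that the chain has a bounded solution. They are necessary already for inverse strongly monotone operators on bounded subsets of $\ell_2$. For nonincreasing weights $\alpha_n$ and a coin-tossing order, they hold almost surely if and only if $\alpha_n\log n\to0$.

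**Keywords.** Accretive operator; Normal sequence; Strongly nonexpansive mapping; System of variational inequalities; Viscosity method.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J26, 37B10.

## 1. Introduction

Throughout, $X$ is a uniformly convex and uniformly smooth real Banach space. Its normalized duality mapping $J$ is single-valued and uniformly continuous on bounded sets. For $q>1$, put $J_qx=\|x\|^{q-2}Jx$. If $X$ is $q$-uniformly smooth, then by [17] there is a constant $\kappa_q$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa_q\|y\|^q,\quad\forall x,y\in X.$$

Let $C\subset X$ be a nonempty closed convex set which admits a sunny nonexpansive retraction $\Pi_C$. Thus $\Pi_Cu$ is the unique $z\in C$ with $\langle z-u,J(x-z)\rangle\ge0$ for all $x\in C$. An operator $A:C\to X$ is $a$-inverse strongly accretive of order $q$, where $a>0$, if
$$\langle Ax-Ay,J_q(x-y)\rangle\ge a\|Ax-Ay\|^q,\quad\forall x,y\in C.$$

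Variational inequalities for such operators were studied by Aoyama, Iiduka and Takahashi [2]. Yang [1] considered the system
$$\begin{cases}\langle x^*-y^*+\mu_1A_1y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle y^*-x^*+\mu_2A_2x^*,J(x-y^*)\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.1}$$
whose Hilbert space version appears in [3]. In [1], an implicit viscosity method approximates a solution of (1.1) which is also a zero of a sum of two accretive operators.

In (1.1), the operators $A_1$ and $A_2$ strictly alternate. To remove this restriction, call any sequence $\omega=(\omega_n)_{n\ge0}$ in $\{1,\dots,N\}$ an *order*, and look for points $z_n\in C$ with
$$\langle z_{n+1}-z_n+\mu_{\omega_n}A_{\omega_n}z_n,J(x-z_{n+1})\rangle\ge0,\quad\forall x\in C,\ n\ge0.\tag{1.2}$$
The solutions of (1.1) are the 2-periodic solutions of (1.2) for $\omega=2121\cdots$. With $T_i=\Pi_C(I-\mu_iA_i)$, the chain (1.2) becomes
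$$z_{n+1}=T_{\omega_n}z_n,\quad n\ge0.\tag{1.3}$$
Given a contraction $f:C\to C$ and $x_0\in C$, consider the explicit viscosity iteration (cf. [4, 5, 6])
$$y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad x_{n+1}=T_{\omega_n}y_n.\tag{1.4}$$
The *weights* always satisfy $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Without a common fixed point, one cannot expect $\{x_n\}$ to converge. We say that it is *shadowed* if, for each $\varepsilon>0$, some solution $\{z_n\}$ of (1.3) satisfies $\limsup_n\|x_n-z_n\|\le\varepsilon$. We ask: *for which orders and weights is $\{x_n\}$ shadowed, whatever the operators and the contraction?*

Bauschke [7] treated Halpern's iteration in cyclic order, and Aoyama and Toyoda [8] treated strongly nonexpansive sequences. Both assume common fixed points, as does the work [9] on stationary random orders. Without common fixed points, Hermer, Luke and Sturm [10] proved convergence in distribution of (1.3) for independently chosen averaged mappings of a Euclidean space, when an invariant measure exists. The stochastic Halpern methods in [11, 12] approximate a single mapping by means of growing batches.

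Our answer concerns each individual order. For a bounded scalar or vector sequence $g=\{g_n\}$, define its *means* by
$$M_0[g]=0,\qquad M_{n+1}[g]=(1-\alpha_n)M_n[g]+\alpha_ng_n.$$
The *frequency* of a set $E$ of indices is $\operatorname{fr}(E)=\lim_nM_n[1_E]$, if this limit exists. A *word* is a finite string of letters. For a word $w$ of length $|w|$, put
$$E_w=\{n\ge|w|:\omega_{n-|w|}\cdots\omega_{n-1}=w\},$$
$$E_{w,L}=\{n\ge L:w\text{ does not occur in }\omega_{n-L}\cdots\omega_{n-1}\}.$$
Each $E_{w,L}$ is a finite disjoint union of sets $E_u$. We call $\omega$ *admissible* for the given weights if

(F1) $E_w$ has a frequency for every word $w$;

(F2) $\lim_{L\to\infty}\operatorname{fr}(E_{w,L})=0$ for every word $w$ which occurs in $\omega$.

We prove that admissibility implies shadowing when the $T_i$ are strongly nonexpansive and (1.3) has a bounded solution (Theorem 3.1). For every other order, shadowing fails for some chain (1.2) in a bounded subset of $\ell_2$ (Theorem 3.2). Corollary 3.3 applies this to Sturmian, normal and random orders.

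Two ideas come from elsewhere. Lemma 2.7 adapts Favard's minimax method for almost periodic equations [13, 14]; see [15] for a related argument for cocycles of isometries. The scalar estimate behind the condition $\alpha_n\log n\to0$ is standard in stochastic approximation [16].

## 2. Preliminaries

Let $B_R$ denote the closed ball of radius $R$ about $0$. We use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
By uniform convexity, for all $B,\varepsilon>0$ there is $\gamma>0$ such that
$$\|x\|,\|y\|\le\rho\le B,\quad\|x-y\|\ge\varepsilon\quad\Longrightarrow\quad\|(x+y)/2\|\le\rho-\gamma.\tag{2.2}$$

A nonexpansive mapping $T$ is *strongly nonexpansive* if $(u_j-v_j)-(Tu_j-Tv_j)\to0$ whenever $\{u_j-v_j\}$ is bounded and $\|u_j-v_j\|-\|Tu_j-Tv_j\|\to0$.

**Lemma 2.1.** [18] *Sunny nonexpansive retractions and resolvents of accretive operators in $X$ are strongly nonexpansive. So are compositions of strongly nonexpansive mappings.*

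Suppose that $X$ is $q$-uniformly smooth, $A$ is $a$-inverse strongly accretive of order $q$, and $0<\kappa_q\mu^{q-1}<aq$. Then
$$\|(I-\mu A)x-(I-\mu A)y\|^q\le\|x-y\|^q-\mu(aq-\kappa_q\mu^{q-1})\|Ax-Ay\|^q.$$
Hence $I-\mu A$ and $\Pi_C(I-\mu A)$ are strongly nonexpansive.

**Lemma 2.2.** [19] *Let $0\le a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

**Lemma 2.3.** [20] *Let $S_k:X\to X$ be countably many nonexpansive mappings with a common fixed point, and let $\lambda_k>0$ have sum $1$. Then $W=\sum\lambda_kS_k$ is nonexpansive, and $\operatorname{Fix}(W)=\bigcap\operatorname{Fix}(S_k)$ is closed and convex.*

**Lemma 2.4.** *Let $W:X\to X$ be nonexpansive with a fixed point. There is a nonexpansive retraction $Q$ onto $\operatorname{Fix}(W)$ such that*
$$\limsup_j\langle u-Qu,J(e_j-Qu)\rangle\le0$$
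*for every $u\in X$ and every bounded sequence $\{e_j\}$ with $We_j-e_j\to0$.*

*Proof.* This is a standard consequence of Reich's theorem [21]: the points $v_t=tu+(1-t)Wv_t$ converge as $t\to0$, and their limit $Qu$ defines a nonexpansive retraction. Pairing $v_t-e_j=t(u-e_j)+(1-t)(Wv_t-e_j)$ with $J(v_t-e_j)$ gives
$$t\langle u-v_t,J(e_j-v_t)\rangle\le\|We_j-e_j\|\|v_t-e_j\|.$$
Let $j\to\infty$ and then $t\to0$. □

**Lemma 2.5.** [22] *There are a closed convex set $K$ with $0\in K\subset B_1\subset\ell_2$, a firmly nonexpansive mapping $G:K\to K$, and $\beta>0$ such that $\liminf_k\|G^k0-G^l0\|>\beta$ for every $l$.*

Indeed, after translating and scaling, [22] gives an orbit $\{G^k0\}$ which converges weakly, but not strongly, to a fixed point $c_\infty$. Any positive $\beta<\inf_l\|G^l0-c_\infty\|$ will do.

Write $\overline M[g]=\limsup_nM_n[g]$. A bounded nonnegative sequence $g$ is *negligible* if $\overline M[g]=0$. Changing finitely many terms does not affect the limiting behavior of the means.

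**Lemma 2.6.** *Let $g$ be a bounded sequence.*

(a) *If $g_n\to p$, then $M_n[g]\to p$. If $V_{n+1}\le(1-\alpha_n)V_n+\alpha_ng_n$ for large $n$, then $\limsup V_n\le\overline M[g]$.*

(b) *If $M_n[g]\to p$, $s>0$, and $p_{n+1}=(1-\alpha_n/s)p_n+(\alpha_n/s)g_n$ for large $n$, then $p_n\to p$.*

(c) *Let $\{r_n\}$ be bounded and nonnegative, and let $0\le\ell_n\le r_n-r_{n+1}+B\alpha_n$ with $B\ge0$. Then $\{\ell_{n-j}\}_n$ is negligible for each fixed $j\ge1$.*

*Proof.* For (a), apply Lemma 2.2 to $\|M_n[g]-p\|$ and to $(V_n-M_n[g])^+$.

For (b), put $m_n=M_n[g]-p$ and $h_n=p_n-p-m_n/s$. Then
$$h_{n+1}=(1-\alpha_n/s)h_n+(\alpha_n/s)(1-1/s)m_n,$$
so $h_n\to0$ by Lemma 2.2.

For (c), the bounded sequence $a_n=r_{n-j}+B\sum_{i=n-j}^{n-1}\alpha_i$ satisfies $\ell_{n-j}\le a_n-a_{n+1}+B\alpha_n$. Let $m_n$ be the means of $\{\ell_{n-j}\}$, and let $\theta>0$. Once $\alpha_n\le\theta$, we have
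$$m_{n+1}+\theta a_{n+1}\le(1-\alpha_n)(m_n+\theta a_n)+\alpha_n\theta(a_n+B).$$
By (a), $\limsup m_n\le\theta(\sup a_n+B)$. Let $\theta\to0$. □

Let $\mathcal L$ be the set of words occurring in $\omega$. A *path along* a word $w_0\cdots w_{m-1}$ is a sequence $p_0,\dots,p_m$ with $p_{k+1}=T_{w_k}p_k$. Paths along two-sided sequences are defined likewise. A sequence $\sigma=(\sigma_k)_{k\in\mathbb Z}$ is a *reference order* if all its words belong to $\mathcal L$ and every word of $\mathcal L$ occurs in it arbitrarily far to the left.

**Lemma 2.7.** *Let $T_1,\dots,T_N:X\to X$ be nonexpansive. Suppose that (1.3) has a bounded solution and that every word of $\mathcal L$ occurs infinitely often in $\omega$. Then there is $R\ge0$ with the following properties.*

(a) *For each $\varepsilon>0$ there is $w\in\mathcal L$, called an $\varepsilon$-reset word, such that any two paths in $B_R$ along the same word containing $w$ end at distance at most $\varepsilon$.*

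(b) *Along each reference order there is exactly one path in $B_R$.*

*Proof.* Let $r(v)$ be the infimum of $\max_k\|p_k\|$ over all paths along $v$. Put $R=\sup_{v\in\mathcal L}r(v)$. The bounded solution shows that $R<\infty$.

Fix $\varepsilon>0$. By (2.2), choose $\gamma\in(0,1)$ such that
$$p,p'\in B_{R+\gamma},\quad\|p-p'\|\ge\varepsilon\quad\Longrightarrow\quad\|(p+p')/2\|\le R-3\gamma.\tag{2.3}$$
Applying (2.2) to $a-p$ and $p'-a$, choose $\theta\in(0,1)$ such that, for $p,p'\in B_{R+1}$,
$$\|a-p\|,\|a-p'\|\le\tfrac12\|p-p'\|+\theta\quad\Longrightarrow\quad\|a-(p+p')/2\|\le\gamma.\tag{2.4}$$
Take $v\in\mathcal L$ with $r(v)>R-\gamma$. Take $w\in\mathcal L$ containing at least $(R+1)/\theta$ disjoint copies of $v$.

Suppose that two paths $\{p_k\},\{p'_k\}$ in $B_{R+\gamma}$ along $w$ end at distance greater than $\varepsilon$. Their distance is nonincreasing and at most $2(R+1)$. Thus it drops by at most $2\theta$ along some copy of $v$. Let $\{a_k\}$ be the path along this copy which starts at the midpoint of the two paths. By nonexpansiveness, $a_k,p_k,p'_k$ satisfy the hypothesis of (2.4). Hence (2.3) gives $\|a_k\|\le R-2\gamma$ throughout the copy, contrary to the choice of $v$.

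Distances cannot increase after $w$, so (a) holds, even for paths in $B_{R+\gamma}$.

For (b), choose for each $m$ a path in $B_{R+1/m}$ along $\sigma_{-m}\cdots\sigma_{m-1}$. Every word $w$ constructed above occurs to the left of any fixed index $k$. Hence the values of these paths at $k$ form a Cauchy sequence as $m\to\infty$. Their limits form a path in $B_R$. Uniqueness follows from (a). □

## 3. Main results

**Theorem 3.1.** *Let $X$ be uniformly convex and uniformly smooth, and let $C$ be a nonempty closed convex sunny nonexpansive retract of $X$. Let $T_1,\dots,T_N:C\to C$ be strongly nonexpansive, and let $f:C\to C$ be a $\delta$-contraction, $\delta\in(0,1)$. Suppose that $\omega$ is admissible and that (1.3) has a bounded solution. Let $\{x_n\}$ be given by (1.4).*

(i) *The sequence $\{x_n\}$ is shadowed.*

(ii) *Suppose also that every word occurs in $\omega$, or that every word of $\mathcal L$ occurs with bounded gaps, or that $\dim X<\infty$. Then $\|x_n-z_n^*\|\to0$ for some solution $\{z_n^*\}$ of (1.3).*

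(iii) *The means of $\{f(x_n)-x_n\}$ converge to a vector $b$. If $\|x_n-z_n^*\|\to0$ for a solution $\{z_n^*\}$, then $\langle b,Jd\rangle\le0$ for every $d$ such that $\{z_n^*+d\}$ is also a solution.*

*Proof.* Replace $T_i$ and $f$ by $T_i\Pi_C$ and $f\Pi_C$. They are now defined on $X$ with values in $C$. The $T_i$ remain strongly nonexpansive, and $\{x_n\}$ is unchanged.

*Step 1. Comparison sets.* By (F2), every word of $\mathcal L$ occurs infinitely often. We can therefore choose prefixes $u_j$ of $\omega$ with $u_{j+1}=u_jv_ju_jv'_j$, where $v'_j$ is nonempty. Place them successively on $\mathbb Z$, so that the second displayed copy of $u_j$ is the one already placed. Their union is a reference order.

Let $\sigma$ be any reference order, and let $\{\zeta_k\}\subset B_R$ be its path from Lemma 2.7. Put
$$S_ke=T_{\sigma_k}(\zeta_k+e)-\zeta_{k+1},\qquad W=\frac13\sum_{k\in\mathbb Z}2^{-|k|}S_k.$$
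All the $S_k$ fix $0$. By Lemma 2.3, $D=\operatorname{Fix}(W)$ consists of the vectors $d$ for which $\{\zeta_k+d\}$ is a path along $\sigma$. Let $Q$ be the retraction onto $D$ from Lemma 2.4.

Define
$$Z_n=\{\zeta_{t+n}:\sigma_t\cdots\sigma_{t+n-1}=\omega_0\cdots\omega_{n-1}\},\qquad\rho_n(x)=\sup_{z\in Z_n}\|x-z\|.$$
The sets $Z_n$ are nonempty, and $\operatorname{diam}Z_n\to0$ by Lemma 2.7(a). Also $Z_{n+1}+d\subset T_{\omega_n}(Z_n+d)$ for $d\in D$. Hence
$$\rho_{n+1}(T_{\omega_n}y-d)\le\rho_n(y-d),\quad\forall y\in X,\ d\in D.\tag{3.1}$$
With $B_0=\sup_{z\in B_R}\|f(z)-z\|$, this gives
$$\rho_{n+1}(x_{n+1})\le(1-(1-\delta)\alpha_n)\rho_n(x_n)+\alpha_nB_0.$$
Thus $\{x_n\}$ is bounded, and $\|y_n-x_n\|\le B\alpha_n$ for some $B$.

Choose $\bar z_n\in Z_n$ and put $e_n=x_n-\bar z_n$. Note that $\|T_{\omega_n}\bar z_n-\bar z_{n+1}\|\le\operatorname{diam}Z_n$. We shall prove that $\{e_n\}$ converges to a point of $D$.

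*Step 2. Means along $\{\bar z_n\}$.* Let $w$ be an $\varepsilon$-reset word. For each $u\in\mathcal L$ of length $L$, choose $n(u)\in E_u$, and put $\tilde z_n=\bar z_{n(u)}$ for $n\in E_u$. By Lemma 2.7(a),
$$\overline M[\|\bar z-\tilde z\|]\le\varepsilon+2R\operatorname{fr}(E_{w,L}).\tag{3.2}$$
By (F2), the right side can be made arbitrarily small. The sequence $\{\tilde z_n\}$ takes finitely many values, on sets which have frequencies by (F1). It follows that the means of $\{g(\bar z_n)\}$ converge for every Lipschitz mapping $g:X\to X$.

*Step 3. The sequence $\{\|We_n-e_n\|\}$ is negligible.* Put $\ell_n=\rho_n(y_n)-\rho_{n+1}(x_{n+1})$. By (3.1),
$$0\le\ell_n\le\rho_n(x_n)-\rho_{n+1}(x_{n+1})+B\alpha_n.$$
Step 1 also gives
$$\|y_n-\bar z_n\|-\|T_{\omega_n}y_n-T_{\omega_n}\bar z_n\|=\ell_n+o(1),$$
$$(y_n-\bar z_n)-(T_{\omega_n}y_n-T_{\omega_n}\bar z_n)=e_n-e_{n+1}+o(1).$$
The finitely many $T_i$ are strongly nonexpansive and $\{e_n\}$ is bounded. So for each $\varepsilon>0$ there is $K_\varepsilon$ with $\|e_{n+1}-e_n\|\le\varepsilon+K_\varepsilon\ell_n$ for large $n$. By Lemma 2.6(c),
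$$\{\|e_{n-j+1}-e_{n-j}\|\}_n\text{ is negligible for each }j\ge1.\tag{3.3}$$

Fix $k\in\mathbb Z$ and $\varepsilon>0$. Choose $m$ so that $\sigma_{k-m}\cdots\sigma_{k-1}$ contains an $\varepsilon$-reset word, and put $v=\sigma_{k-m}\cdots\sigma_k\in\mathcal L$. If $\omega_{t-m}\cdots\omega_t=v$, then
$$\omega_t=\sigma_k,\qquad\|\bar z_t-\zeta_k\|\le\varepsilon,\qquad\|\bar z_{t+1}-\zeta_{k+1}\|\le\varepsilon.$$
Therefore $\|S_ke_t-e_{t+1}\|\le2\varepsilon+B\alpha_t$. If $n\ge L$ and $n\notin E_{v,L}$, there is such a $t$ in $[n-L,n)$. Consequently,
$$\|S_ke_n-e_n\|\le2\varepsilon+\sum_{j=1}^L\big(2\|e_{n-j+1}-e_{n-j}\|+B\alpha_{n-j}\big).$$
Using (3.3), we obtain
$$\overline M[\|S_ke-e\|]\le2\varepsilon+2\sup_n\|e_n\|\operatorname{fr}(E_{v,L}).$$
Let $L\to\infty$ and then $\varepsilon\to0$. Since $\|S_ke_n-e_n\|\le2\|e_n\|$ for all $k$, summing over $k$ proves the claim.

*Step 4. The sequence $\{e_n\}$ converges.* Fix $s\in(0,1)$ and set
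$$U(z,d)=(1-s)d+s(f(z+d)-z).$$
For $d\in D$, let $\Psi(d)$ be the limit of the means of $\{QU(\bar z_n,d)\}$, which exists by Step 2. As $D$ is closed and convex, $\Psi$ maps $D$ into itself. Its Lipschitz constant is at most $1-s(1-\delta)$, and $\|\Psi(0)\|\le sB_0$. Hence it has a fixed point $p=p(s)$, with $\|p\|\le B_0/(1-\delta)$.

Put
$$u_n=f(\bar z_n+p)-\bar z_n,\qquad g_n=QU(\bar z_n,p),\qquad\nu_n=\frac{U(\bar z_n,p)-g_n}{s}.$$
There is $B_1$, independent of $s$, with $\|u_n-p\|\le B_1$. Since $Qp=p$,
$$\|g_n-p\|\le sB_1,\qquad\|\nu_n\|\le2B_1.\tag{3.4}$$

For $z\in B_R$, define
$$H_n(z)=\big\langle U(z,p)-QU(z,p),J(e_n-QU(z,p))\big\rangle^+.$$
Fix $z$. By Lemma 2.4, for each $\varepsilon>0$ there is $K_\varepsilon$ with $H_n(z)\le\varepsilon+K_\varepsilon\|We_n-e_n\|$ for all $n$. So $\{H_n(z)\}$ is negligible by Step 3. The same is then true of $\{H_n(\tilde z_n)\}$, for each finitely valued sequence from Step 2. The functions $H_n$ are uniformly bounded and uniformly equicontinuous on $B_R$. Thus (3.2) shows that $\{H_n(\bar z_n)\}$ is negligible.

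By (3.4) and the uniform continuity of $J$,
$$\langle\nu_n,J(e_n-p)\rangle\le s^{-1}H_n(\bar z_n)+\chi(s),\tag{3.5}$$
where $\chi(s)$ does not depend on $n$ and tends to $0$ with $s$.

Choose $n_0$ such that $\alpha_n\le s$ for $n\ge n_0$, and define
$$p_{n_0}=p,\qquad p_{n+1}=(1-\alpha_n/s)p_n+(\alpha_n/s)g_n.$$
Then $p_n\in D$, and $p_n\to p$ by Lemma 2.6(b). Since $(g_n-p)/s=u_n-p-\nu_n$, we have
$$p_{n+1}=(1-\alpha_n)p_n+\alpha_n(u_n-\nu_n+o(1)).$$
Hence, uniformly in $z\in Z_n$,
$$y_n-z-p_{n+1}=(1-\alpha_n)(x_n-z-p_n)+\alpha_n\big(f(x_n)-f(\bar z_n+p)+\nu_n+o(1)\big).$$
The left side equals $e_n-p+o(1)$, again uniformly in $z$.

Put $V_n=\rho_n(x_n-p_n)^2=\|e_n-p\|^2+o(1)$. Apply (3.1) with $d=p_{n+1}$, and then (2.1). This gives
$$\begin{aligned}V_{n+1}&\le(1-\alpha_n)^2V_n+2\alpha_n\big(\delta V_n+\langle\nu_n,J(e_n-p)\rangle+o(1)\big)\\&\le(1-\alpha_n)V_n+\alpha_n\big(\delta V_n+2\langle\nu_n,J(e_n-p)\rangle+o(1)\big).\end{aligned}$$
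Lemma 2.6(a) and (3.5) yield
$$\limsup_n\|e_n-p(s)\|^2\le\frac{2\chi(s)}{1-\delta}.$$
As $s$ is arbitrary, $\{e_n\}$ is a Cauchy sequence, and its limit $d^*$ lies in $D$.

*Step 5. Conclusions.* Given $m$, choose $t$ with $\sigma_t\cdots\sigma_{t+m-1}=\omega_0\cdots\omega_{m-1}$. The point $\zeta_t+d^*=T_{\sigma_{t-1}}(\zeta_{t-1}+d^*)$ lies in $C$. The solution $\{z_n\}$ starting there satisfies $z_m-d^*\in Z_m$. By (3.1), $\rho_n(z_n-d^*)\le\operatorname{diam}Z_m$ for $n\ge m$. Thus
$$\limsup_n\|x_n-z_n\|\le\operatorname{diam}Z_m,$$
which proves (i).

If $\sigma$ extends $\omega$, then $t=0$ works for every $m$, and (ii) follows. Such a $\sigma$ clearly exists if every word occurs in $\omega$. In the case of bounded gaps, each prefix of $\omega$ recurs arbitrarily late. A diagonal argument then gives a two-sided extension with all its words in $\mathcal L$, and the bounded gaps make it a reference order.

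If $\dim X<\infty$, take the solution starting at a cluster point, as $m\to\infty$, of the initial values $\zeta_t+d^*$. This works because $\limsup_n\|x_n-z_n\|$ is a 1-Lipschitz function of $z_0$.

Finally, $b$ exists by Step 2, since $x_n=\bar z_n+d^*+o(1)$. For $d$ as in (iii), put $V_n=\|x_n-z_n^*-d\|^2$, so that $V_n\to\|d\|^2$. By nonexpansiveness and (2.1),
$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\big(\|d\|^2-2\langle f(x_n)-x_n,Jd\rangle+o(1)\big).$$
Lemma 2.6(a) gives $\|d\|^2\le\|d\|^2-2\langle b,Jd\rangle$. □

**Theorem 3.2.** *Suppose that $\omega$ is not admissible. Then there are a bounded closed convex set $C\subset\ell_2$, $\frac58$-inverse strongly monotone operators $A_1,\dots,A_N$ on $C$, and a contraction $f:C\to C$ for which the sequence (1.4), with $T_i=\Pi_C(I-A_i)$ and $x_0=0$, is not shadowed.*

Here $q=2$, $\kappa_2=1$ and $\mu_i=1<2\cdot\frac58$. So every other hypothesis of Theorem 3.1 holds.

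*Proof.* Assume that shadowing holds for all such data. We verify (F1) and (F2). Words outside $\mathcal L$ have frequency $0$, so fix $w\in\mathcal L$.

*Step 1. The operators.* On an interval $[0,\Lambda]$, put
$$R_i\xi=\frac{\xi+(2i-2)\Lambda}{2N}.$$
These mappings are injective and have disjoint ranges. Hence the intervals $I_u=R_{u_m}\cdots R_{u_1}[0,\Lambda]$, for words $u=u_1\cdots u_m$ of length $m=|w|$, are disjoint. For large $\Lambda$, there is a $\frac14$-Lipschitz function $\varphi:[0,\Lambda]\to[0,1]$ equal to $1$ on $I_w$ and to $0$ on the other $I_u$.

Take $K,G,\beta$ from Lemma 2.5. In $\mathbb R\oplus\ell_2\oplus\mathbb R$, define
$$C=[0,\Lambda]\times K\times[0,1],\qquad T_i(\xi,c,\eta)=\big(R_i\xi,\ G((1-\varphi(\xi)^2)c),\ \eta\big).$$
The first coordinate records the recent letters. The second will measure the time since $w$ last occurred.

Let $P_i$ be the same mapping with $G$ omitted. Consider two points of $C$, labelled so that $a=\varphi(\xi)\ge\varphi(\xi')$, and write $\Delta$ for differences. Put $c^+=(1-\varphi(\xi)^2)c$. Then
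$$\Delta c^+=(1-a^2)\Delta c-ah\quad\text{for some }h\text{ with }\|h\|\le\tfrac12|\Delta\xi|.$$
By the Cauchy–Schwarz inequality,
$$\|\Delta c^+\|^2\le(1-a^2)\|\Delta c\|^2+\|h\|^2,\qquad\tfrac12\|\Delta c-\Delta c^+\|^2\le a^2\|\Delta c\|^2+\|h\|^2.$$
Also $r^2+\frac12(1-r)^2\le\frac12$ for $r=1/(2N)$. Adding the coordinates gives
$$\|\Delta P_i\|^2+\tfrac12\|\Delta(I-P_i)\|^2\le\|\Delta x\|^2.$$
Since $G$ is firmly nonexpansive, it follows that
$$\|\Delta T_i\|^2+\tfrac14\|\Delta(I-T_i)\|^2\le\|\Delta x\|^2.$$
This says that $A_i=I-T_i$ is $\frac58$-inverse strongly monotone. As $T_iC\subset C$, we have $T_i=\Pi_C(I-A_i)$.

*Step 2. Condition (F1).* For $n>\min E_w$, put $\tau(n)=n-\max\{m\in E_w:m<n\}$. For the remaining $n$, put $\tau(n)=1$. Every solution $(\hat\xi_n,\hat c_n,\hat\eta_n)$ of (1.3) has constant $\hat\eta_n$ and satisfies
$$\varphi(\hat\xi_n)=1_{E_w}(n),\qquad\hat c_n=G^{\tau(n)}0,\qquad n>\min E_w.$$
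Moreover, the first coordinates of any two solutions are asymptotically equal.

Let $g:[0,\Lambda]\times K\to[0,1]$ be Lipschitz. For small $\theta>0$, the mapping $f(\xi,c,\eta)=(0,0,\theta g(\xi,c))$ is a contraction of $C$. The iterates $x_n=(\xi_n,c_n,\eta_n)$ satisfy $\eta_n=\theta M_n[g(\xi,c)]$. Shadowing forces $\xi_n-\hat\xi_n\to0$, $c_n-\hat c_n\to0$, and convergence of $\{\eta_n\}$. Thus
$$M_n[g(\hat\xi,\hat c)]\text{ converges for every such }g.\tag{3.6}$$
The choice $g(\xi,c)=\varphi(\xi)$ shows that $E_w$ has a frequency. Since $w$ was arbitrary, (F1) holds.

*Step 3. Condition (F2).* Put $\lambda_n(k)=M_n[1_{\{\tau=k\}}]$. Each $\lambda_n$ is finitely supported, and its total mass tends to $1$. For large $n$, the event $\tau(n)=k$ is determined by the last $k+|w|$ letters. So $\lambda(k)=\lim_n\lambda_n(k)$ exists by (F1).

Suppose that (F2) fails for $w$. Since $\tau(n)>k$ for all large $n\in E_{w,k+|w|}$, we have
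$$\gamma:=1-\sum_k\lambda(k)>0.$$
Choose increasing indices $n_j$ and $k_1<k'_1<k_2<k'_2<\cdots$ as follows. Given $k_j$, take $n_j$ with
$$\sum_{k\le k_j}|\lambda_{n_j}(k)-\lambda(k)|<1/j.$$
Take $k'_j>k_j$ beyond the support of $\lambda_{n_j}$. Then take $k_{j+1}>k'_j$ such that $\|G^k0-G^l0\|\ge\beta$ whenever $k>k_{j+1}$ and $l\le k'_j$.

Let
$$F=\{G^k0:k_j<k\le k'_j\text{ for some odd }j\},\qquad g(c)=\min\{1,\operatorname{dist}(c,F)/\beta\}.$$
For $k_j<k\le k'_j$, the value $g(G^k0)$ is $0$ if $j$ is odd and $1$ if $j$ is even. Hence $M_{n_j}[g(\hat c)]$ tends to $\sum_k\lambda(k)g(G^k0)$ along odd $j$, and to this number plus $\gamma$ along even $j$. This contradicts (3.6). □

A word $w$ has *positive uniform frequency* if $L^{-1}\#(E_w\cap[n,n+L))$ tends to a positive constant as $L\to\infty$, uniformly in $n$. This holds for all words occurring in a periodic, Sturmian or Thue–Morse sequence [23]. An order is *normal* if $E_w$ has natural density $N^{-|w|}$ for every word $w$. Champernowne's sequence is an example.

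**Corollary 3.3.** *Let $X$ be uniformly convex and $q$-uniformly smooth, and let $C$ be a nonempty bounded closed convex sunny nonexpansive retract of $X$. Let $A_i:C\to X$ be $a_i$-inverse strongly accretive of order $q$, with $0<\kappa_q\mu_i^{q-1}<a_iq$. Let $f:C\to C$ be a contraction, and let the weights be nonincreasing. In each of the following cases, (1.2) has a solution $\{z_n^*\}$ with $\|x_n-z_n^*\|\to0$.*

(a) *Every word occurring in $\omega$ has positive uniform frequency.*

(b) *The order is normal and $\alpha_n=1/(n+2)$.*

(c) *The letters are independent and identically distributed, each letter has positive probability, and $\alpha_n\log n\to0$. Here the conclusion holds outside a null set which does not depend on $X$, $C$, $A_i$, $\mu_i$, $f$ or $x_0$.*

*If the letters are as in* (c)*, $N\ge2$ and $\alpha_n\log n\not\to0$, then there are fixed data in $\ell_2$ for which $\{x_n\}$ is almost surely not shadowed.*

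*Proof.* We check the hypotheses of Theorem 3.1(ii).

(a) Let $g$ be bounded, let $m_n$ be the means of $\{g_{n+1}-g_n\}$, and put $h_n=m_n-\alpha_ng_n$. Then
$$h_{n+1}=(1-\alpha_n)h_n-\alpha_n^2g_n+(\alpha_n-\alpha_{n+1})g_{n+1}.$$
So $m_n\to0$ by Lemma 2.2. Hence, for fixed $L$, the means of $\{g_n\}$ and of $\{L^{-1}\sum_{j<L}g_{n+j}\}$ are asymptotically equal. Taking $g=1_{E_w}$ and letting $L\to\infty$ gives (F1). Every word of $\mathcal L$ has bounded gaps, which gives (F2).

(b) Here $M_n[g]=(n+1)^{-1}\sum_{k<n}g_k$, so frequency is natural density. Thus (F1) holds and every word occurs. The proportion of words of length $L$ avoiding $w$ tends to $0$, which gives (F2).

(c) Let $g_n$ be independent centered random variables with $|g_n|\le1$. Divide the indices into blocks $[n_j,n_{j+1})$ whose weights have sum between $1$ and $2$. For $n_j\le n\le n_{j+1}$, put $s_n=\sum_{k=n_j}^{n-1}\alpha_kg_k$, and let $\varepsilon_j=\max|s_n|$ over this range. Hoeffding's maximal inequality [24] gives
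$$\mathbb P(\varepsilon_j\ge\varepsilon)\le2\exp\big(-\varepsilon^2/(4\alpha_{n_j})\big)\le2n_j^{-2}$$
for large $j$. So $\varepsilon_j\to0$ almost surely. Within a block,
$$M_{n+1}[g]-s_{n+1}=(1-\alpha_n)(M_n[g]-s_n)-\alpha_ns_n,$$
and therefore
$$|M_n[g]|\le|M_{n_j}[g]|\prod_{k=n_j}^{n-1}(1-\alpha_k)+2\varepsilon_j.$$
The product over a whole block is at most $e^{-1}$. Hence $M_n[g]\to0$ almost surely.

Let $\pi_w>0$ be the probability of the word $w$. Apply the above to $1_{E_w}(n)-\pi_w$, $n\ge|w|$, restricted to each residue class modulo $|w|$. We find that almost surely $\operatorname{fr}(E_w)=\pi_w$ for all $w$. Then every word occurs, and (F2) follows as in (b).

For the last assertion, suppose that $\alpha_m\log m\ge c>0$ for infinitely many $m$. Let $\pi=\min\{\pi_1,\pi_2\}$ and $l_m=\lfloor\log m/(2\log(1/\pi))\rfloor$. A given block of length $l_m$ consists of ones with probability at least $m^{-1/2}$, and likewise for twos. Consider disjoint blocks and apply the Borel–Cantelli lemma. Almost surely, $[m/2,m)$ contains a block of each kind for all large $m$.

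Since the weights are nonincreasing, both $E_1$ and its complement contain arbitrarily late intervals of total weight at least some $c'>0$. If $\theta=\operatorname{fr}(E_1)$ existed, these intervals would give
$$1-\theta\le e^{-c'}(1-\theta),\qquad\theta\le e^{-c'}\theta,$$
which is impossible. Hence shadowing fails for the data in the proof of Theorem 3.2 with $w=1$ and $g=\varphi$. These data do not depend on $\omega$. □

**Remark 3.4.** For $\omega=2121\cdots$, admissibility means exactly that the even integers have a frequency. The uniqueness in Lemma 2.7(b) makes $\{\zeta_k\}$ 2-periodic, so the limit $\{\zeta_n+d^*\}$ solves (1.1).

If the mappings used by an admissible order have a common fixed point, we may place it at $0$. Then $R=0$, and $\{x_n\}$ converges to a common fixed point $x^*$ with $\langle f(x^*)-x^*,J(p-x^*)\rangle\le0$ for all common fixed points $p$. This is the inequality which determines the limit in [1]. By Lemma 2.1, the forward-backward mappings of [1], with fixed step sizes, may be included among the $T_i$.

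**Remark 3.5.** Theorem 3.1 fails for merely nonexpansive mappings. Take $N=1$, $C=[-1,1]$, $T_1=-I$, $f\equiv1$ and $x_0=0$. Then $(-1)^nx_n$ is the $n$th mean of $\{(-1)^k\}$. So shadowing fails for weights under which the even integers have no frequency. We do not know whether the additional hypothesis in Theorem 3.1(ii) can be removed.
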